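# A Short Proof of the Minimax Rates for Distributionally Robust Stochastic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Meng, Si, Blanchet and Zhou determined how fast the value function of a distributionally robust control problem can be learned, uniformly over a continuous state space. The rate is $n^{-1/2}$ under Wasserstein ambiguity. Under $f_k$-divergence ambiguity it is $n^{-1/(k'\vee2)}$ up to a logarithm, where $k'=k/(k-1)$. We give one elementary proof for both ambiguity sets and both adversary models. It rests on the fact that the squared difference between the square roots of the empirical and true means is subadditive over nonnegative functions. The proof also removes the logarithm, so the upper and lower bounds match in $n$. Two errors in the original statements, neither affecting the rates, are corrected.

## 1 Introduction

Inventories, queues and portfolios are commonly modeled by a recursion
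$$X_{t+1}=f(X_t,A_t,W_t),\tag{1.1}$$
in which $f$ is known and the law of the input $W_t$ must be learned from data. In distributionally robust stochastic control (DRSC), the controller plans against an adversary who may replace that law, in each period, by any member of an ambiguity set. The adversary is *current-action-aware* (CAA) if it sees $A_t$ before moving, and *current-action-unaware* (CAU) otherwise.

The main theorem of Wang et al. [1], stated in their Table 1 and Theorems 2–7, gives the minimax error in learning the optimal robust value from $n$ samples. Their Wasserstein upper bounds use Rademacher complexity and Dudley's entropy integral. Their $f_k$ upper and lower bounds are deduced from theorems of Duchi and Namkoong [2], which carry most of the difficulty.

We derive all four upper bounds from one lemma, whose only probabilistic inputs are Markov's inequality and the union bound. For the true law $\mu_0$, the empirical law $\hat\mu$ and a bounded function $h\ge0$, put
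$$S(h)=\Big(\sqrt{\hat\mu h}-\sqrt{\mu_0h}\Big)^2,\qquad\text{where }\mu h=\int h\,d\mu .$$
If $0\le h\le b$, then $S(h)$ is at most of order $b/n$. Moreover, $S(h+h')\le S(h)+S(h')$. So we write each function in a class as a sum of *nonnegative* increments of geometrically decreasing size, and add up the errors. Both rates follow by raising the square roots to a suitable power.

**Table 1: Minimax error in $n$.**

| Ambiguity set | Adversary and action space | Wang et al. [1] | This paper |
|---|---|---|---|
| Wasserstein | CAA, continuum; CAU, finite | $\Theta(n^{-1/2})$ | $\Theta(n^{-1/2})$ |
| $f_k$-divergence | CAA, continuum; CAU, finite | $n^{-1/(k'\vee2)}$, up to $\sqrt{\log n}$ | $\Theta(n^{-1/(k'\vee2)})$ |

The lower bounds also share one proof, in which the adversary's problem is solved only at point masses. For completeness we reprove the dynamic programming theorem [1, Theorem 1]. No result of [1] or [2] is used.

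Two statements in [1] need correction. The factor $\beta^{3/2}$ in the confidence term of the Wasserstein upper bounds must be $\beta^2$, where $\beta$ is the effective horizon. The hard instance needs a different reward and, in the Wasserstein case, a noise space large enough for the radius. Appendix D gives counterexamples to the printed versions and recovers the explicit bounds of [1] subject to these corrections.

### 1.1 Literature Review

The model and the reduction to a one-step error by contraction come from [1]. The Wasserstein analysis there is related to that of Lee and Raginsky [3].

For $f_k$-divergences, Duchi and Namkoong [2] combine convex concentration, a separate bias estimate and a covering argument. Li [4] treats general divergences for a single integrand by truncating the divergence and restricting the dual domain, and recovers the $f_k$ rate up to logarithms. Aigner-Horev, Rosenberg and Weiss [5] obtain the same exponent for the 0–1 loss from scale-sensitive VC bounds. Our lower bounds use Le Cam's two-point inequality [6], and the rare-event pair of distributions is the one used in [2, 4].

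The tail bound for $S(h)$ at a fixed $h$ is Okamoto's binomial inequality [7], extended to bounded variables by Hoeffding's convexity argument [8]. Chaining goes back to Kolmogorov, and one-sided approximations are familiar from bracketing [9]. Uniform relative-error bounds are usually proved by localization and peeling [10]. Our contribution is to chain $S$ itself, which makes those steps unnecessary. We are not aware of an earlier use of this argument.

The two dual formulas we need are known ([11] and [2, Lemma 1]), and we include short proofs. For the Wasserstein formula we follow the idea of Zhang, Yang and Gao [12], who dualize in the radius. Writing both adversary models as one Bellman equation also appears in [13].

### Remarks on Paper Organization

Sections 2 and 3 describe the model and its Bellman equation. Sections 4 and 5 state the upper and lower bounds. Appendices A–C contain the proofs, and Appendix D compares the statements with those of [1].

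## 2 Distributionally Robust Stochastic Control Framework

Let $\mathbb X,\mathbb A,\mathbb W$ be Polish state, action and noise spaces. Fix $\alpha\in(0,1)$, put $\beta=(1-\alpha)^{-1}$, and write $\|\cdot\|$ for the supremum norm. Let $\mathcal Q$ and $\mathcal P$ be nonempty sets of probability measures on $\mathbb A$ and $\mathbb W$, respectively.

Given the history $H_t=(X_0,A_0,\dots,X_t)$, the controller draws $A_t$ from $\pi_t(H_t)\in\mathcal Q$. The adversary then draws $W_t$ from $\gamma_t(H_t,A_t)\in\mathcal P$, and the state moves by (1.1). The classes of all such Borel policies are $\Pi_{\rm H}$ and $\Gamma_{\rm H}$. The stationary subclasses $\Pi_{\rm S}$ and $\Gamma_{\rm S}$ use a fixed function of $X_t$ and of $(X_t,A_t)$, respectively. The optimal robust value is
$$v^*(x,\Pi,\Gamma)=\sup_{\pi\in\Pi}\inf_{\gamma\in\Gamma}E_x^{\pi,\gamma}\sum_{t=0}^\infty\alpha^tr(X_t,A_t,W_t).$$

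**Assumption 1.** The maps $r$ and $f$ are uniformly continuous, $0\le r\le1$, and $\mathcal Q$ contains all point masses.

Other bounds on the reward are handled by scaling.

## 3 Adversarial Models and Dynamic Programming

The classes $\Gamma_{\rm H},\Gamma_{\rm S}$ describe a CAA adversary. A CAU adversary uses the subclasses $\overline\Gamma_{\rm H},\overline\Gamma_{\rm S}$ in which $\gamma_t$ does not depend on $A_t$.

Let $\Phi$ be the set of point masses on $\mathbb A$ in the CAA case, and let $\Phi=\mathcal Q$ in the CAU case. Both Bellman operators of [1] then read
$$\mathcal Tu(x)=\sup_{\phi\in\Phi}\inf_{\psi\in\mathcal P}J_u(x,\phi,\psi),\qquad J_u(x,\phi,\psi)=\iint\big[r(x,a,w)+\alpha u(f(x,a,w))\big]\,\phi(da)\,\psi(dw).$$

**Theorem 1 (Dynamic programming).** *Under Assumption 1, $\mathcal T$ is an $\alpha$-contraction on the bounded uniformly continuous functions on $\mathbb X$. Its unique fixed point $u^*$ satisfies $0\le u^*\le\beta$, and $u^*=v^*(\cdot,\Pi,\Gamma)$ for the following pairs.*

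- *CAA: any $\Pi\in\{\Pi_{\rm H},\Pi_{\rm S}\}$ and $\Gamma\in\{\Gamma_{\rm H},\Gamma_{\rm S}\}$.*
- *CAU: $(\Pi_{\rm H},\overline\Gamma_{\rm H})$, $(\Pi_{\rm S},\overline\Gamma_{\rm H})$ and $(\Pi_{\rm S},\overline\Gamma_{\rm S})$.*

## 4 Learning Optimal DRSC: Upper Bounds

Fix a radius $\delta>0$ and a center $\mu$.

**Definition 1 (Wasserstein ambiguity).** Let $c:\mathbb W^2\to[0,c_\vee]$ be Borel, with $c(w,w)=0$. Let $W_c(\psi,\mu)$ be the infimum of $\int c\,d\xi$ over couplings $\xi$ of $\psi$ and $\mu$. Set $\mathcal P(\mu)=\{\psi:W_c(\psi,\mu)\le\delta\}$.

**Definition 2 ($f_k$-divergence ambiguity).** For $k>1$, let $f_k(z)=(z^k-kz+k-1)/(k(k-1))$. Set $\mathcal P(\mu)=\{\psi\ll\mu:\int f_k(d\psi/d\mu)\,d\mu\le\delta\}$, and write
$$k'=\frac k{k-1},\qquad c_k=(1+k(k-1)\delta)^{1/k},\qquad B=\frac{c_k}{c_k-1}.$$
The constraint is equivalent to $\|d\psi/d\mu\|_{L^k(\mu)}\le c_k$.

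### 4.1 Data, Estimator, and the Main Lemma

We observe $n$ independent draws from $\mu_0$, with empirical law $\hat\mu$. The target $u^*$ and the estimator $\hat u$ are the fixed points in Theorem 1 for $\mathcal P(\mu_0)$ and $\mathcal P(\hat\mu)$. An *$\epsilon$-net* of a class of functions is a subset that comes within $\epsilon$ of every member in the supremum norm.

**Lemma 1.** *Let $\mathcal H$ be a class of $\mu_0$-measurable functions $\mathbb W\to[0,1]$. Suppose that for each $\epsilon\in(0,1]$ it has an $\epsilon$-net of size at most $M\epsilon^{-d}$, where $d\ge1$. Then, for $\eta\in(0,1)$, with probability at least $1-\eta$,*
$$\sup_{h\in\mathcal H}S(h)\le\frac{4\log M+13d+2\log(1/\eta)}n .$$

The dual formulas connect this lemma to the worst-case mean $R_\mu(g)=\inf_{\psi\in\mathcal P(\mu)}\psi g$.

**Lemma 2.** *Let $g:\mathbb W\to[0,1]$ be continuous. Under Definitions 1 and 2, respectively,*
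$$R_\mu(g)=\max_{\lambda\in[0,1]}\{\mu h_{g,\lambda}-\lambda\},\qquad h_{g,\lambda}(w)=\inf_{y\in\mathbb W}\{g(y)+\lambda c(y,w)/\delta\},\tag{4.1}$$
$$R_\mu(g)=B\max_{\lambda\in[0,1]}\{\lambda-c_k(\mu h_{g,\lambda})^{1/k'}\},\qquad h_{g,\lambda}=(\lambda-g/B)_+^{k'}.\tag{4.2}$$

In both cases $h_{g,\lambda}$ takes values in $[0,1]$ and does not depend on $\mu$.

### 4.2 The Current-Action-Aware and Unaware Cases

The following condition is implied by Assumption 2 of [1] in the CAA case, and by Assumption 3 of [1] in the CAU case.

**Assumption 2.** Assumption 1 holds and $\mathbb X\subset\mathbb R^{d_{\mathbb X}}$ is bounded. The function $r+\alpha u^*\circ f$ is $L$-Lipschitz in $x$, for every $a,w$. In the CAA case, $\mathbb A\subset\mathbb R^{d_{\mathbb A}}$ is bounded and this function is also $L$-Lipschitz in $a$. In the CAU case, $\mathbb A$ is finite.

The state, the controller's decision and the multiplier $\lambda$ each contribute a dimension $d_i$ and a scaled diameter $\Delta_i$. Put
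$$(d_1,\Delta_1)=\Big(d_{\mathbb X},\frac{L\operatorname{diam}\mathbb X}\beta\Big),\qquad(d_2,\Delta_2)=\begin{cases}(d_{\mathbb A},\,L\operatorname{diam}\mathbb A/\beta)&\text{CAA},\\(|\mathbb A|,\,1)&\text{CAU},\end{cases}$$
$$d_3=1,\qquad(\Delta_3,p,C)=\begin{cases}(c_\vee/\delta,\,1,\,1)&\text{Wasserstein},\\(1,\,k',\,c_kB)&f_k\text{-divergence}.\end{cases}$$
Finally, let $d=d_1+d_2+d_3$ and $K=\sum_{i=1}^3d_i\big(1+\log(1+\Delta_i)\big)$.

**Theorem 2 (Upper bounds).** *Suppose Assumption 2 holds. For either adversary, either ambiguity set, all $n\ge1$ and all $\eta\in(0,1)$, with probability at least $1-\eta$,*
$$\|\hat u-u^*\|\le2C\beta^2\left(\frac{21K+2\log(1/\eta)}n\right)^{1/(p\vee2)}.$$

*Remark.* Integrating the tail and applying Jensen's inequality gives
$$E\|\hat u-u^*\|\le2C\beta^2\big((21K+2)/n\big)^{1/(p\vee2)}.$$

## 5 Learning Optimal DRSC: Lower Bounds

Write $u_\mu$ for the fixed point with center $\mu$. Let $\mathcal U$ be any class of centers containing the Bernoulli laws on $\{0,1\}$. The minimax risk is
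$$\mathfrak M_n=\inf_{\tilde u}\sup_{\mu\in\mathcal U}E_{\mu^n}\|\tilde u-u_\mu\|,$$
where $\tilde u$ ranges over estimators based on $n$ samples. For $b\ge1$, consider the instance
$$\mathbb X=\mathbb W=[-b,1],\qquad f(x,a,w)=w,\qquad r(x,a,w)=\frac{b+w}{b+1}.\tag{5.1}$$
Actions play no role. For any action space allowed by Assumption 2, that assumption holds at every center and for every $L$.

**Theorem 3 (Lower bounds).** *For either adversary and all $n\ge1$ and $\delta>0$, instance (5.1) satisfies the following.*

1. *Under Wasserstein ambiguity with $c(y,w)=|y-w|^2$ and $b=1\vee\sqrt\delta$,*
$$\mathfrak M_n\ge\frac{\beta}{16(b+1)}\,n^{-1/2}.$$
2. *Under $f_k$-divergence ambiguity with $b=1$,*
$$\mathfrak M_n\ge\frac\beta{32B}\,n^{-1/(k'\vee2)}.$$

*Both bounds hold even for estimating $u_\mu$ at a single state.*

*Remark.* For $\delta\le1$, part 1 gives the constant $\beta/32$ of [1, Theorem 6]. Part 2 needs no minimum sample size. Theorems 2 and 3 together prove Table 1.

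## Appendix A: Proofs for Section 3

### A.1 Proof of Theorem 1

If $u$ is bounded and uniformly continuous, the functions $J_u(\cdot,\phi,\psi)$ share a modulus of continuity, which $\mathcal Tu$ inherits. Also $|J_u-J_{u'}|\le\alpha\|u-u'\|$, so $\mathcal T$ is an $\alpha$-contraction. Since $1+\alpha\beta=\beta$, its iterates from $0$ take values in $[0,\beta]$, and so does $u^*$. Write $J=J_{u^*}$ and fix $\epsilon>0$.

*A policy for the controller.* Partition the separable space $\mathbb X$ into countably many Borel cells on which $u^*$ and every $J(\cdot,\phi,\psi)$ vary by at most $\epsilon/3$. On each cell, play a decision $\phi\in\Phi$ that is $\epsilon/3$-optimal at one of its points. This defines $\pi\in\Pi_{\rm S}$ with $J(x,\pi(x),\psi)\ge u^*(x)-\epsilon$ for all $x$ and all $\psi\in\mathcal P$.

Given $H_t$, the law of $(A_t,W_t)$ is a product $\pi(X_t)\times\psi$ with $\psi\in\mathcal P$. For a CAU adversary this holds by definition. For a CAA adversary it holds because $\pi(X_t)$ is a point mass. Therefore
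$$E\big[r(X_t,A_t,W_t)+\alpha u^*(X_{t+1})-u^*(X_t)\big]\ge-\epsilon.\tag{A.1}$$
Multiplying by $\alpha^t$ and summing gives $v^*\ge u^*-\beta\epsilon$ for every listed pair.

*A reply for the adversary.* Take a weakly dense sequence $(\psi_j)$ in $\mathcal P$. For $x\in\mathbb X$ and $\phi\in\Phi$, let $\psi(x,\phi)$ be the first $\psi_j$ with $J(x,\phi,\psi_j)<u^*(x)+\epsilon$. It exists because $J$ is weakly continuous in $\psi$. It is Borel because $J$ is continuous in $(x,\phi)$.

Against any policy $\pi$, a CAA adversary plays $\psi(X_t,\delta_{\{A_t\}})$, which is stationary. A CAU adversary plays $\psi(X_t,\pi_t(H_t))$, which is stationary when $\pi$ is. The left side of (A.1) is then at most $\epsilon$, so $v^*\le u^*+\beta\epsilon$ for every listed pair. Let $\epsilon\downarrow0$. ∎

## Appendix B: Proofs for Section 4

### B.1 Proof of Lemma 1

*One function.* We first show that, for $0\le v\le b$ and $s>0$,
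$$P\big(S(v)>bs/n\big)\le2e^{-s}.\tag{B.1}$$
By scaling, take $b=1$. Let $m=\mu_0v$. We may assume $m>0$, since otherwise $S(v)=0$ almost surely. For $z>0$, convexity gives $z^v\le1+(z-1)v$, so $Ez^{n\hat\mu v}\le e^{nm(z-1)}$.

For $y>0$, choose $z=\sqrt{y/m}$. By Markov's inequality, the event $\{\hat\mu v\ge y\}$ when $y>m$, or $\{\hat\mu v\le y\}$ when $y<m$, has probability at most
$$e^{n[m(z-1)-y\log z]}\le e^{n[m(z-1)-y(1-1/z)]}=e^{-n(\sqrt y-\sqrt m)^2}.$$
Taking $\sqrt y=\sqrt m\pm\sqrt{s/n}$ proves (B.1). The lower deviation cannot occur if $\sqrt m\le\sqrt{s/n}$.

*Subadditivity.* We have $S(v)=\hat\mu v+\mu_0v-2\sqrt{\hat\mu v\cdot\mu_0v}$. The Cauchy–Schwarz inequality $\sqrt{(y+y')(m+m')}\ge\sqrt{ym}+\sqrt{y'm'}$ therefore gives
$$S(v+v')\le S(v)+S(v')\qquad\text{for }v,v'\ge0.\tag{B.2}$$

*Approximation from below.* For $j\ge1$, fix a $2^{-j-1}$-net of size $N_j\le M2^{(j+1)d}$. Given $h\in\mathcal H$, let $e_j$ be a nearest member of the $j$th net, and set
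$$h_0=0,\qquad h_j=\max\{h_{j-1},\,e_j-2^{-j-1}\}.$$
Then $h-2^{-j}\le h_j\le h$ for all $j\ge0$. So the increment $v_j=h_j-h_{j-1}$ satisfies $0\le v_j\le2^{1-j}$. It is determined by $e_1,\dots,e_j$, and hence is one of at most $N_1\cdots N_j$ fixed functions.

Apply (B.1) to each of these functions with
$$s_j=\log(2/\eta)+\sum_{i\le j}\log(2N_i).$$
The total failure probability is at most $\sum_{j\ge1}\eta2^{-j}=\eta$. Outside the failure event, (B.2) and the uniform convergence $h_j\to h$ give, for every $h\in\mathcal H$,
$$\begin{aligned}nS(h)\le\sum_{j\ge1}2^{1-j}s_j&=2\log(2/\eta)+\sum_{i\ge1}2^{2-i}\log(2N_i)\\&\le2\log(2/\eta)+4\log(2M)+12d\log2 .\end{aligned}$$
Since $d\ge1$ and $18\log2<13$, the lemma follows. ∎

### B.2 Proof of Lemma 2

*Wasserstein ambiguity.* For $s\ge0$, let $V(s)=\inf\{\psi g:W_c(\psi,\mu)\le s\delta\}$. This function is nonincreasing, takes values in $[0,1]$, and is convex because couplings can be mixed. It therefore has a supporting line at $s=1$ with slope in $[-1,0]$. Hence
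$$R_\mu(g)=V(1)=\max_{\lambda\in[0,1]}\Big\{\inf_{s\ge0}[V(s)+\lambda s]-\lambda\Big\}.$$
The inner infimum equals the infimum of $\int[g(y)+\lambda c(y,w)/\delta]\,\xi(dy,dw)$ over all laws $\xi$ with second marginal $\mu$. This is at least $\mu h_{g,\lambda}$. Sending each $w$ to an $\epsilon$-minimizer $y(w)$ shows that it equals $\mu h_{g,\lambda}$, which proves (4.1).

For continuous $c$, a measurable $y(w)$ is obtained by taking the first $\epsilon$-minimizer in a dense sequence. For Borel $c$ we use a standard fact [14, Propositions 7.47 and 7.50]: the partial infimum of a bounded Borel function on a product of Polish spaces is universally measurable and admits universally measurable $\epsilon$-minimizers.

*$f_k$-divergence ambiguity.* Write $p=k'$, take norms with respect to $\mu$, and let $F(s)=s-c_k\|(s-g)_+\|_p$. By Hölder's inequality, every feasible density $\ell$ satisfies
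$$\mu(\ell g)\ge s-\mu\big(\ell(s-g)_+\big)\ge F(s).$$
The function $F$ is continuous, vanishes at $0$, and is negative outside $[0,B]$. So it has a global maximizer $s\in[0,B]$. Put $v=(s-g)_+$. We exhibit a feasible $\ell$ with $\mu(\ell g)=F(s)$.

- If $\|v\|_p>0$, take $\ell=c_k(v/\|v\|_p)^{p-1}$. The condition $F'(s)=0$ says that $\mu\ell=1$. Also $\|\ell\|_k=c_k$ and $\mu(\ell g)=s-\mu(\ell v)=F(s)$.
- If $\|v\|_p=0$, let $\kappa=\mu(g=s)$. The right derivative of $F$ at $s$ is $1-c_k\kappa^{1/p}\le0$. Thus $\ell=\mathbf 1\{g=s\}/\kappa$ has $\|\ell\|_k=\kappa^{-1/p}\le c_k$ and $\mu(\ell g)=s=F(s)$.

Substituting $s=B\lambda$ gives (4.2). ∎

### B.3 Proof of Theorem 2

For $x\in\mathbb X$ and $\phi\in\Phi$, define the continuous function
$$g_{x,\phi}(w)=\frac1\beta\int\big[r(x,a,w)+\alpha u^*(f(x,a,w))\big]\phi(da)\in[0,1].$$
Let $\mathcal H$ consist of all $h_{g,\lambda}$ with $g=g_{x,\phi}$ and $\lambda\in[0,1]$.

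Let $\widehat{\mathcal T}$ be the empirical Bellman operator. Contraction gives $\|\hat u-u^*\|\le\alpha\|\hat u-u^*\|+\|\widehat{\mathcal T}u^*-\mathcal Tu^*\|$. Hence, by Lemma 2,
$$\begin{aligned}\|\hat u-u^*\|&\le\beta^2\sup_{x,\phi}\big|R_{\hat\mu}(g_{x,\phi})-R_{\mu_0}(g_{x,\phi})\big|\\&\le C\beta^2\sup_{h\in\mathcal H}\big|(\hat\mu h)^{1/p}-(\mu_0h)^{1/p}\big|.\end{aligned}\tag{B.3}$$

In both (4.1) and (4.2),
$$\|h_{g,\lambda}-h_{g',\lambda'}\|\le p\big(\|g-g'\|+\Delta_3|\lambda-\lambda'|\big).$$
So $h$ is $p$-Lipschitz in each of its three parameters, with respect to the following distances:

- $L|x-x'|/\beta$ for the state;
- $L|a-a'|/\beta$ (CAA) or $\frac12\sum_a|\phi(a)-\phi'(a)|$ (CAU) for the decision;
- $\Delta_3|\lambda-\lambda'|$ for the multiplier.

The $i$th parameter ranges over a set of diameter at most $\Delta_i$ in dimension $d_i$. By comparison of volumes, a maximal $\epsilon/(3p)$-separated subset has at most $(1+6p\Delta_i/\epsilon)^{d_i}$ points. The product of these subsets gives an $\epsilon$-net of $\mathcal H$. Lemma 1 thus applies with $M=\prod_i[6p(1+\Delta_i)]^{d_i}$.

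Since $13+4\log(6p)\le21p$, we have $4\log M+13d\le21pK$. So, with probability at least $1-\eta$,
$$\sup_{h\in\mathcal H}\big|\sqrt{\hat\mu h}-\sqrt{\mu_0h}\big|\le\sqrt{p\zeta},\qquad\zeta=\frac{21K+2\log(1/\eta)}n .$$
If $p\le2$, the map $z\mapsto z^{2/p}$ is $(2/p)$-Lipschitz on $[0,1]$, so the last supremum in (B.3) is at most $2\sqrt\zeta$. If $p\ge2$, then $|z^{2/p}-y^{2/p}|\le|z-y|^{2/p}$, so it is at most $(p\zeta)^{1/p}\le2\zeta^{1/p}$. ∎

*Remark.* The estimator is universally measurable. For fixed $u$ with values in $[0,\beta]$, Lemma 2 expresses $\widehat{\mathcal T}u(x)$ as a supremum over a countable dense set of parameters. The iterates $\widehat{\mathcal T}^j0$ are therefore measurable elements of a separable Banach space, and they converge to $\hat u$.

## Appendix C: Proofs for Section 5

### C.1 Proof of Theorem 3

Let $m(q)$ be the infimum of $\int w\,\psi(dw)$ over the ambiguity set centered at the Bernoulli law with mean $q$. The fixed point for (5.1) is the constant $\beta(b+m(q))/(b+1)$. It suffices to bound from below the worst-case mean absolute error $\rho$ of an arbitrary estimator $\hat m$ of $m(q)$, and then multiply by $\beta/(b+1)$.

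Let $P_q$ be the law of the sample. Summing $|\hat m-m(q)|+|\hat m-m(q')|\ge|m(q)-m(q')|$ against $\min(P_q,P_{q'})$ gives Le Cam's inequality:
$$\mathrm{TV}(P_q,P_{q'})\le\tfrac12\quad\Longrightarrow\quad|m(q)-m(q')|\le4\rho.\tag{C.1}$$

*The rate $n^{-1/2}$, for both ambiguity sets.* First, $m(1)-m(0)=1$. An $f_k$ ball around a point mass contains only that point mass. A Wasserstein ball around the point $z\in\{0,1\}$ has smallest mean $z-\sqrt\delta$, by Cauchy–Schwarz and because $z-\sqrt\delta\in\mathbb W$.

Write $q=\sin^2\theta$ and $q'=\sin^2\theta'$. Then $\sum\sqrt{P_qP_{q'}}=\cos^n(\theta-\theta')$, and Cauchy–Schwarz gives
$$\mathrm{TV}(P_q,P_{q'})^2\le1-\cos^{2n}(\theta-\theta')\le n(\theta-\theta')^2.$$
Divide $[0,\pi/2]$ into $\lceil\pi\sqrt n\rceil\le4\sqrt n$ equal intervals. Then (C.1) applies across each interval. Adding these inequalities gives $1\le16\sqrt n\,\rho$. This proves part 1, and part 2 when $k'\le2$.

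*The rate $n^{-1/k'}$.* Let $\epsilon=1/(2n)$, so that $\mathrm{TV}(P_1,P_{1-\epsilon})\le n\epsilon=1/2$. Let $\mu$ be Bernoulli with mean $1-\epsilon$, and put
$$\ell=1+(c_k-1)\epsilon^{-1/k}\mathbf 1_{\{0\}}.$$
By the triangle inequality, $1\le\mu\ell\le\|\ell\|_{L^k(\mu)}\le c_k$. So $\ell/\mu\ell$ is a feasible density, and it puts mass at least $\epsilon^{1/k'}/B$ at $0$. Hence
$$m(1)-m(1-\epsilon)\ge\frac{n^{-1/k'}}{2B}.$$
Now (C.1) gives $\rho\ge n^{-1/k'}/(8B)$, which completes part 2. ∎

## Appendix D: Comparison with the Original Statements

This appendix is not needed for Theorems 1–3.

### D.1 The $f_k$-Divergence Upper Bounds

For $n\ge3\vee k$, Theorems 3 and 5 of [1] give the bound
$$30\beta^2c_k^2(B\vee2)\big(k^{-1}+\sqrt\Lambda\big)\,n^{-1/(k'\vee2)},\qquad\Lambda=D+\log(1/\eta)+2(d_1+d_2)\log n.$$
Their constant $D$ (written $\overline D$ in the CAU case) is at least $\sum_{i\le2}d_i\log(1+\Delta_i)$. Thus $K\le D+d_1+d_2+2$, and $1\le21K+2\log(1/\eta)\le21\Lambda$. Theorem 2 gives the smaller bound $10\beta^2c_kB\sqrt\Lambda\,n^{-1/(k'\vee2)}$. Both theorems follow as printed.

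### D.2 The Wasserstein Upper Bounds

Theorems 2 and 4 of [1] state the bound
$$\Big(32\sqrt\pi\,\beta D_\vee\sqrt d+c_0\beta^{3/2}\sqrt{\log(1/\eta)}\Big)n^{-1/2}.\tag{D.1}$$
Put $\Sigma=\Delta_1+\Delta_2+\Delta_3$. Their constants are $(c_0,D_\vee)=(\sqrt2,\ \beta\Sigma+1)$ for CAA and $(32\sqrt\pi,\ \beta\Sigma+\beta+1)$ for CAU.

If $\delta\ge c_\vee$, the ambiguity set contains every law and the error is zero. Otherwise $\Sigma\ge1$ and $K\le2d\Sigma^2$, so Theorem 2 gives
$$\Big(13\beta D_\vee\sqrt d+2\sqrt2\,\beta^2\sqrt{\log(1/\eta)}\Big)n^{-1/2}.\tag{D.2}$$
Since $D_\vee\ge\beta$ and $13+40<32\sqrt\pi$, this proves (D.1) as printed whenever $\eta\ge e^{-200d}$.

For every $\eta$, (D.1) holds with $\beta^2$ in place of $\beta^{3/2}$. In the CAU case this is immediate from (D.2). To match the numerical coefficient $\sqrt2$ in the CAA case, let $Z$ be the last supremum in (B.3). Integrating its tail gives $EZ\le2\sqrt{22K/n}$. Changing one sample changes $Z$ by at most $1/n$, so McDiarmid's inequality [15] gives $P(Z>EZ+s)\le e^{-2ns^2}$. This replaces the coefficients $(13,2\sqrt2)$ in (D.2) by $(14,1/\sqrt2)$.

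*The printed power $\beta^{3/2}$ fails for small $\eta$.* Take $\mathbb X=\mathbb W=\{0,1\}$, one action, $f=\max(x,w)$, $r=x$, $c(y,w)=|y-w|$ and $\delta=1/2$. For a Bernoulli center with mean $q$, the fixed point is
$$u(1)=\beta,\qquad u(0)=\frac{\alpha\beta^2z}{1+\alpha\beta z},\qquad z=(q-\tfrac12)_+ .$$
At $q=1/2$, the central limit theorem gives $\sqrt n\,\|\hat u-u^*\|\Rightarrow\alpha\beta^2G_+/2$, with $G$ standard normal.

The assumptions of [1] hold with $L=1+\beta$, $d=3$ and $D_\vee\le7\beta$. So there is an absolute constant $C_0$ such that (D.1) is at most $C_0\beta^2n^{-1/2}$ whenever $\beta\ge\log(1/\eta)$. Choose $\eta<P(G>4C_0)$ and then $\beta\ge2\vee\log(1/\eta)$. For large $n$, the error exceeds (D.1) with probability greater than $\eta$.

### D.3 The Hard Instance

Lemma 1 of [1] uses $\mathbb W=[-1,1]$, $f=w$ and $r=x$, and gives the value as $x+\beta m(q)$. Substitution into the Bellman equation shows that the value is $x+\alpha\beta m(q)$. The risk of that instance therefore tends to zero as $\alpha\downarrow0$, while the printed lower bounds do not. Under quadratic Wasserstein ambiguity with $\delta\ge4$, its risk is exactly zero, because $m\equiv-1$.

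Appendix C applies to that instance as well. It gives the lower bound $\alpha\beta n^{-1/2}/16$ under Wasserstein ambiguity with $\delta\le1$, and $\alpha\beta n^{-1/(k'\vee2)}/(16B)$ under $f_k$-divergence ambiguity. Instance (5.1) removes the factor $\alpha$, has a nonnegative reward, and covers every radius.
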